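# Weight-Independent Informativity of Multiple Signals: A Hurwitz–Radon Theorem for Hankel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cumulative excitation conditions replace several signals by one weighted sum. We ask how many signals of the shortest possible length can be designed so that their sum is persistently exciting of order $L$ for every nonzero real weight vector. For scalar signals, this is the largest dimension of a linear space of real $L\times L$ Hankel matrices whose nonzero elements are nonsingular. Write $L=2^vq$ with $q$ odd, and let $\rho$ be the Hurwitz–Radon function. We prove that the answer is $v+1$ when $v\le4$. For every $v\ge3$ it is at most $\rho(L/8)+3$, with equality once $q$ exceeds a threshold depending on $v$. The classical values for arbitrary and for symmetric matrices are $\rho(L)$ and $\rho(L/2)+1$. The proof combines an unstable version of the Bredon–Landweber theorem with a design method that turns continuous families of exciting signals into linear ones. We also give bounds for vector-valued signals and an application to Willems' fundamental lemma.

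## 1. Introduction

A persistently exciting (PE) input allows one experiment to represent all trajectories of a given length of a controllable linear system (Willems et al., 2005). When several experiments are available, their Hankel matrices may be concatenated (van Waarde et al., 2020). Cao and Wang (2025) proposed adding them with weights $\alpha_i$ instead, which keeps the data matrix small. Their cumulative collectively persistently exciting (CCPE) condition asks for full row rank whenever all $\alpha_i\neq0$. Their design procedure reaches the shortest possible signal length, but it builds the signals for one given weight vector.

This leaves open whether the signals can be chosen before the weights. The distinction matters when the weights are unknown gains in an aggregation channel, or when some experiments may drop out. For one scalar channel, the question asks for a linear space of square Hankel matrices in which only the zero matrix is singular.

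Without the Hankel structure, this problem is classical. Constructions of Hurwitz and Radon, together with the theorem of Adams (1962), give the maximal dimension $\rho(L)$ for real $L\times L$ matrices. It is $\rho(L/2)+1$ for real symmetric matrices (Adams, Lax and Phillips, 1965) and $\rho(L/2)+2$ for real spaces of complex symmetric matrices (Au-Yeung, 1971). Causin and Pirola (2007) treat symmetric matrices of high rank. To our knowledge, the symmetric bound is the best one previously available for Hankel matrices. The Clifford algebra constructions that attain it do not respect the Hankel structure.

Two other lines of work enter our solution. The topology of spaces of rational functions was studied by Brockett (1976) and Segal (1979). The degrees on fixed sets of *stable* maps between spheres with involution were conjectured by Bredon (1967) and determined by Landweber (1969). Our problem needs the corresponding *unstable* degrees, and it needs linear families where topology supplies only continuous ones.

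The contributions are as follows.

- We bound the number of scalar signals by $\rho(L/8)+3$ whenever $8\mid L$, and show that the bound is attained when the odd part of $L$ is large enough in terms of its power of two. When $32\nmid L$, we find the exact number with no size restriction.
- We determine all degrees on the fixed circle of equivariant maps from a sphere to $S^3$, for linear involutions that fix a circle in each.
- We show that a continuous odd family of scalar PE signals can be replaced by a linear family of larger order, with control of the order modulo a power of two.

Section 2 fixes notation. Section 3 states the main theorem and its topological counterpart, and Section 4 constructs the signals. Section 5 treats vector-valued signals and aggregated experiments. Section 6 gives examples and Section 7 concludes. The topological proofs are in the Appendix.

## 2. Preliminaries

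### 2.1 Notation

For $L=2^{4j+c}q$ with $q$ odd and $0\le c\le3$, put $\rho(L)=8j+2^c$. At non-integers, put $\rho=0$. The unit sphere and closed unit ball of $\mathbb R^p$ are $S^{p-1}$ and $B^p$.

For a signal $z=(z(0),\dots,z(T-1))$ with values in $\mathbb R^m$, the block Hankel matrix $H_L(z)$ has blocks $z(i+j)$, where $0\le i<L$ and $0\le j\le T-L$.

A real or complex scalar signal acts on polynomials by
$$\Big\langle z,\sum_k f_kx^k\Big\rangle=\sum_k f_k\,z(k),$$
where $z(k)=0$ beyond the last sample. If $T=2L-1$, then $H_L(z)$ is the matrix of the bilinear form $(a,b)\mapsto\langle z,ab\rangle$ on polynomials of degree less than $L$. We write $\chi_\lambda(k)=\lambda^k$, with the length given by the context. Thus $\langle\chi_\lambda,f\rangle=f(\lambda)$ if $\deg f<T$.

### 2.2 Persistency of Excitation for a Weighted Sum

**Definition 1** (Willems et al., 2005; Cao and Wang, 2025). A signal $z$ is PE of order $L$ if $H_L(z)$ has rank $mL$. Signals $z_1,\dots,z_p$ of equal length are CCPE of order $L$ if $\sum_i\alpha_iz_i$ is PE of order $L$ whenever all $\alpha_i\ne0$.

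Both conditions force $T\ge(m+1)L-1$. At this length, $H_L$ is square.

**Example 1.** Let $m=1$. The signals $(1,0,-1)$ and $(0,1,0)$ give $\det H_2(\alpha_1z_1+\alpha_2z_2)=-\alpha_1^2-\alpha_2^2$, so every nonzero weight vector works. If $L$ is odd, no two signals of length $2L-1$ have this property, because the determinant changes sign along a half-circle from $\alpha$ to $-\alpha$.

We therefore ask how many signals can have this property at a given order, and how to construct them.

## 3. The Weight-Independent Condition and Its Properties

### 3.1 The Condition and the Main Result

**Definition 2.** Signals $z_1,\dots,z_p$ of equal length are *weight-independent collectively persistently exciting* (WCPE) of order $L$ if $\sum_i\alpha_iz_i$ is PE of order $L$ for every $\alpha\in\mathbb R^p\setminus\{0\}$. Let $P_m(L)$ be the largest number of WCPE signals of order $L$ with values in $\mathbb R^m$ and length $(m+1)L-1$.

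Equivalently, every nonempty subfamily is CCPE. By compactness, WCPE is also equivalent to CCPE with a uniform margin: the $mL$-th singular value of $\sum_i\alpha_iH_L(z_i)$ is at least $c\|\alpha\|$ for some $c>0$.

Define
$$\kappa(v)=\begin{cases}v+1,&0\le v\le2,\\ \rho(2^{v-3})+3,&v\ge3.\end{cases}$$

**Theorem 1.** *Let $L=2^vq$ with $q$ odd.*

1. *We have $v+1\le P_1(L)\le\kappa(v)$. In particular, $P_1(L)=v+1$ whenever $32\nmid L$.*
2. *For every $v$ there is $q_0(v)$ such that $P_1(L)=\kappa(v)$ for all odd $q\ge q_0(v)$.*

The proof is completed in Section 4.3.

### 3.2 Transformation to Maps of Spheres

**Definition 3.** A real (or complex) *exciting map of order $L$ on $S^{p-1}$* is a continuous map $\alpha\mapsto z_\alpha$ into real (or complex) scalar signals of length $2L-1$ such that $z_{-\alpha}=-z_\alpha$ and every $H_L(z_\alpha)$ is nonsingular. It is *linear* if it is the restriction of an $\mathbb R$-linear map.

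Thus $P_1(L)\ge p$ exactly when a linear real exciting map of order $L$ exists on $S^{p-1}$. We will repeatedly use the fact that a uniformly small, continuous, odd perturbation of an exciting map is exciting.

Let $\mathbb S_p$ be the unit sphere of $\mathbb C\oplus\mathbb R^p$, with the involution $(\zeta,\alpha)\mapsto(\zeta,-\alpha)$. It has dimension $p+1$, and its fixed set is a circle. A map $\mathbb S_p\to\mathbb S_s$ is *equivariant* if it commutes with the involutions. Its *fixed degree* is its degree on the fixed circles.

**Lemma 1.** *Let $p\ge2$.*

1. *If a real exciting map of order $L$ exists on $S^{p-1}$, then $L$ is even and some equivariant map $\mathbb S_p\to\mathbb S_2$ has fixed degree $L/2$.*
2. *If some equivariant map $\mathbb S_p\to\mathbb S_2$ has fixed degree $n\ge p$, then a complex exciting map of order $n$ exists on $S^{p-1}$.*

**Proof.** See Appendix A. ∎

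**Theorem 2.** *For $p\ge2$, the fixed degrees of equivariant maps $\mathbb S_p\to\mathbb S_2$ are exactly the multiples of $\delta(p)$, where $\delta(2)=1$ and, for all $j\ge0$:*

| $i$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $\delta(8j+i)/16^j$ | 2 | 4 | 8 | 16 | 16 | 32 | 32 | 32 |

**Proof.** See Appendix B. ∎

For $v=4j+3,\ 4j+4,\ 4j+5,\ 4j+6$, the largest $p$ with $\delta(p)\le2^{v-1}$ is $8j+4,\ 8j+5,\ 8j+7,\ 8j+11$, respectively. Checking $v\le2$ directly, we obtain, for $p\ge2$ and odd $q$,
$$2\delta(p)\mid 2^vq\iff p\le\kappa(v).\tag{1}$$

## 4. Experimental Design for the WCPE Condition

### 4.1 Design by Doubling

**Lemma 2.**

1. *A complex exciting map of order $n$ yields a real exciting map of order $2n$ on the same sphere. If the first is linear, so is the second.*
2. *$P_1(2L)\ge P_1(L)+1$.*

**Proof.** 1). Given the complex map $w_\alpha$ and $\varepsilon>0$, define $z_\alpha$ by
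$$\langle z_\alpha,f\rangle=\operatorname{Re}\,\langle w_\alpha,f(\mathrm i+\varepsilon x)\rangle,\qquad f\in\mathbb R[x],\quad\deg f\le4n-2.$$
This is $\mathbb R$-linear in $w_\alpha$.

Let $a$ be a complex polynomial of degree less than $n$. Hermite interpolation at $\pm\mathrm i$ gives a unique real polynomial $A$ of degree less than $2n$ with $A(\mathrm i+\varepsilon x)\equiv a(x)\pmod{x^n}$. The map $a\mapsto A$ is an $\mathbb R$-linear bijection. The coefficients of $A$ are $O(\varepsilon^{1-n})$, so for $k\ge n$ the coefficient of $x^k$ in $A(\mathrm i+\varepsilon x)$ is $O(\varepsilon^{k+1-n})$. Hence $A(\mathrm i+\varepsilon x)\to a(x)$ as $\varepsilon\to0$.

In the coordinates $a$, the bilinear form of $z_\alpha$ therefore converges, uniformly in $\alpha$, to $(a,b)\mapsto\operatorname{Re}\langle w_\alpha,ab\rangle$. The real part of a nondegenerate complex bilinear form is nondegenerate. So $z_\alpha$ is exciting for small $\varepsilon$.

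2). Let $z_\alpha$, $\alpha\in\mathbb R^p$, be a linear real exciting map of order $L$. Put
$$w_{(\alpha,t)}(k)=z_\alpha(k)+\frac{\mathrm it}{k+1}.$$
Then $H_L(w_{(\alpha,t)})=H_L(z_\alpha)+\mathrm itK$, where the Hilbert matrix $K$ is positive definite. If $t\ne0$ and $\xi\neq0$, then $\xi^*H_L(w_{(\alpha,t)})\xi$ has imaginary part $t\,\xi^*K\xi\ne0$. If $t=0$ and $\alpha\ne0$, the matrix is nonsingular by assumption. Now apply part 1 on $S^p$. ∎

Adding an imaginary definite matrix is a standard device in the unstructured problem. Part 1 is what keeps the result within Hankel matrices. Doubling gains only one signal per factor of two, whereas $\kappa$ gains two on average, so a second method is needed.

### 4.2 Design by Linearization

Identify odd continuous functions on $S^{p-1}$ with continuous functions on $\mathbb R^p\setminus\{0\}$ satisfying $f(c\alpha)=cf(\alpha)$ for all real $c\neq0$. Call this real space $\mathcal F$, and give it the supremum norm on the sphere. The next lemma uses the usual raising and lowering argument for degenerate principal series of $GL_p(\mathbb R)$; compare Howe and Lee (1999).

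**Lemma 3.** *Let $p\ge2$ and let $r\in\mathcal F$ be nonlinear. The finite sums $\ell(\alpha)+\sum_jr(Q_j\alpha)$, with $\ell$ linear and $Q_j\in GL_p(\mathbb R)$, are dense in $\mathcal F$.*

**Proof.** These sums form a linear space, because $c\,r(Q\alpha)=r(cQ\alpha)$. Let $V$ be the complexification of its closure. It is invariant under $GL_p(\mathbb R)$.

For odd $k$, let $\mathcal Y_k$ be the space of spherical harmonics of degree $k$. These are irreducible, pairwise inequivalent representations of $O(p)$, and their span is dense in $\mathcal F\otimes\mathbb C$. Projection onto $\mathcal Y_k$ is a weighted average over $O(p)$, so it preserves $V$. Hence $\mathcal Y_k\subset V$ as soon as one element of $V$ is not orthogonal to $\mathcal Y_k$. Since $r$ is nonlinear, this holds for some odd $k\ge3$.

For any such $k$, put $\zeta=\alpha_1+\mathrm i\alpha_2$ and $f=\|\alpha\|^{1-k}\zeta^k\in V$. Differentiating the group action gives $\alpha_i\partial_jf\in V$ for all $i,j$. On the sphere,
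$$\zeta\,\partial_{\bar\zeta}f=\tfrac{1-k}{2}\,\zeta^{k+2},\qquad \bar\zeta\,\partial_\zeta f=\zeta^{k-2}|\zeta|^2\Big(k-\tfrac{k-1}{2}|\zeta|^2\Big).$$
The first function is a nonzero element of $\mathcal Y_{k+2}$. The second has positive inner product with $\zeta^{k-2}\in\mathcal Y_{k-2}$. So $V$ contains $\mathcal Y_{k\pm2}$, and by induction every $\mathcal Y_k$ with $k$ odd. ∎

**Theorem 3.** *Let $p\ge2$. Suppose that $S^{p-1}$ carries a linear real exciting map of order $g\ge2$ and a real exciting map of order $L_0$. Then it carries a linear real exciting map of order $L_0+Ng$ for every sufficiently large integer $N$.*

**Proof.** As in realization theory, we represent nonlinear functions by Schur complements. Here this must be done without leaving the Hankel class.

*Step 1: a nonlinear Schur complement.* Let $w_\alpha$ be the linear map and put $G_\alpha=H_g(w_\alpha)$. After a small linear perturbation of $w$, the leading minor of $G_\alpha$ of order $g-1$ is not identically zero. Then neither is the last diagonal entry $\gamma(\alpha)$ of $G_\alpha^{-1}$.

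Append a sample $w_\alpha(2g-1)=\ell(\alpha)$, where $\ell$ is linear, and put
$$c_\alpha=(w_\alpha(g),\dots,w_\alpha(2g-1))^\top,\qquad r_\ell(\alpha)=-c_\alpha^\top G_\alpha^{-1}c_\alpha.$$
Then $r_\ell\in\mathcal F$ and $r_\ell+r_{-\ell}-2r_0=-2\ell^2\gamma$.

If every $r_\ell$ were linear, then $\ell_1=\alpha_1^2\gamma$ and $\ell_2=\alpha_2^2\gamma$ would be linear. The identity $\alpha_2^2\ell_1=\alpha_1^2\ell_2$ would force $\ell_1=0$, and so $\gamma=0$. We may therefore fix $\ell$ such that $r=r_\ell$ is nonlinear.

*Step 2: approximation.* Exponentials $\chi_\lambda$ at $2L_0-1$ distinct real points form a basis of the signals of length $2L_0-1$. Expand the given exciting map of order $L_0$ in this basis and apply Lemma 3 to each coefficient. This gives an exciting map of the form
$$y_\alpha+\sum_{j=1}^Nr(Q_j\alpha)\chi_{\lambda_j},\qquad y\text{ linear},\quad Q_j\in GL_p(\mathbb R).\tag{2}$$
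By adding terms with very small $Q_j$, we can replace $N$ by any larger integer. By perturbing the $\lambda_j$, we can make them distinct.

*Step 3: removing one nonlinear term.* Suppose (2) is exciting of order $L$, with distinct $\lambda_j$. We construct an exciting map of the same form, of order $L+g$, with $N-1$ nonlinear terms. Repeating this $N$ times proves the theorem.

Put $Q=Q_N$ and $\lambda=\lambda_N$, and write (2) as $s_\alpha+r(Q\alpha)\chi_\lambda$. Choose signals $y'_\alpha$ of length $2(L+g)-1$, linear in $\alpha$, such that
$$\langle y'_\alpha,(x-\lambda)^{2g}f\rangle=\langle y_\alpha,f\rangle\qquad(\deg f\le2L-2).$$
The signal
$$s'_\alpha=y'_\alpha+\sum_{j<N}(\lambda_j-\lambda)^{-2g}\,r(Q_j\alpha)\chi_{\lambda_j}$$
is related to $s_\alpha$ by the same identity. Define $z_\alpha$, of length $2(L+g)-1$, by
$$\langle z_\alpha,f\rangle=\langle s'_\alpha,f\rangle+\varepsilon^{-2g}\langle w_{Q\alpha},f(\lambda+\varepsilon x)\rangle.$$
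The last term is linear in $\alpha$, and the factors $(\lambda_j-\lambda)^{-2g}$ can be absorbed into the $Q_j$. So $z_\alpha$ has the form (2) with $N-1$ terms.

To test nonsingularity, use the basis
$$\varphi_i=\varepsilon^{g-i}(x-\lambda)^i\quad(0\le i<g),\qquad\psi_j=(x-\lambda)^{g+j}\quad(0\le j<L).$$
Since $w_{Q\alpha}(k)=0$ for $k\ge2g$, we have, uniformly in $\alpha$,
$$\begin{aligned}
\langle z_\alpha,\varphi_i\varphi_{i'}\rangle&=w_{Q\alpha}(i+i')+O(\varepsilon),\\
\langle z_\alpha,\varphi_i\psi_j\rangle&=\varepsilon^jw_{Q\alpha}(g+i+j)+O(\varepsilon),\\
\langle z_\alpha,\psi_j\psi_{j'}\rangle&=\langle s_\alpha,(x-\lambda)^{j+j'}\rangle=:(Y_\alpha)_{jj'}.
\end{aligned}$$
As $\varepsilon\to0$, the matrix of the form converges uniformly to
$$\begin{bmatrix}G_{Q\alpha}&c_{Q\alpha}e^\top\\ e\,c_{Q\alpha}^\top&Y_\alpha\end{bmatrix},\qquad e=(1,0,\dots,0)^\top.$$
The block $G_{Q\alpha}$ is nonsingular, and its Schur complement is $Y_\alpha+r(Q\alpha)ee^\top$. This is the matrix of the bilinear form of (2) in the basis $(x-\lambda)^j$, so it is nonsingular too. Hence $z_\alpha$ is exciting for small $\varepsilon$. ∎

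### 4.3 Proof of Theorem 1

1). The Hilbert matrix shows $P_1(q)\ge1$, so Lemma 2 gives $P_1(L)\ge v+1$. If $p=P_1(L)\ge2$, then Lemma 1 and Theorem 2 give $2\delta(p)\mid L$. By (1), $p\le\kappa(v)$. Finally, $\kappa(v)=v+1$ for $v\le4$.

2). Fix $v\ge1$, and put $p=\kappa(v)$ and $g=2^p$. By part 1, a linear real exciting map of order $g$ exists on $S^{p-1}$. Since $p\ge v+1$, the integers $2^vq$ with $q$ odd form finitely many residue classes modulo $g$.

In each class choose $L_0\ge2p$. By (1) and Theorem 2, $L_0/2$ is the fixed degree of an equivariant map $\mathbb S_p\to\mathbb S_2$. Lemma 1 gives a complex exciting map of order $L_0/2$, and Lemma 2 gives a real one of order $L_0$. By Theorem 3, $P_1(L)\ge p$ for all sufficiently large $L$ in that class. ∎

**Remark 1.** The proof gives no explicit value of $q_0(v)$ for $v\ge5$. The first order that Theorem 1 leaves undecided is $L=32$, where $P_1(L)$ is $6$ or $7$.

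## 5. Application to Vector-Valued Signals and Aggregated Experiments

**Theorem 4.** *Let $mL=2^vq$ with $q$ odd.*

1. *We have $P_1(mL)\le P_m(L)\le\rho(mL)$. In particular, $P_m(L)\ge\rho(mL)-4$ if $v\le4$ or $q\ge q_0(v)$.*
2. *If $2^v\le m$, then $P_m(L)=\rho(mL)$.*

**Proof.** 1). The upper bound is the one for arbitrary real square matrices (Adams, 1962; Adams, Lax and Phillips, 1965). Given a scalar signal $w$ of length $2mL-1$, put
$$z(k)=\big(w(k),w(k+L),\dots,w(k+(m-1)L)\big)^\top,\qquad0\le k\le(m+1)L-2.$$
Then $H_L(z)$ is a row permutation of $H_{mL}(w)$, which gives the lower bound. The last claim follows from Theorem 1, since $\rho(2^v)-\kappa(v)\le4$ for all $v$.

2). Put $s=2^v$. Let $M(\alpha)$ be an $s\times s$ Hurwitz–Radon family, linear in $\alpha\in\mathbb R^{\rho(s)}$ and nonsingular for $\alpha\ne0$. Denote its columns by $M_l(\alpha)$.

For $0\le j<q$, let the columns of $V_j\in\mathbb R^{m\times s}$ be the coordinate vectors with indices $js,\dots,js+s-1$ modulo $m$. Each coordinate vector occurs in exactly $L$ of the $V_j$, and at most once in each. With $\chi_j$ of length $L$, the matrix $O=[\chi_j\otimes V_j]_{0\le j<q}$ is therefore a permuted direct sum of nonsingular Vandermonde matrices. Put
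$$z_\alpha(k)=\sum_{j=0}^{q-1}\sum_{l=1}^s(j+\varepsilon l)^k\,V_jM_l(\alpha).$$
For small $\varepsilon>0$, $H_L(z_\alpha)$ is the matrix with columns $\chi_{j+\varepsilon l}\otimes V_jM_l(\alpha)$ times a nonsingular Vandermonde matrix. The first factor converges uniformly on the sphere to the nonsingular matrix $O\,(I_q\otimes M(\alpha))$. Hence $P_m(L)\ge\rho(s)=\rho(mL)$. ∎

Now consider $p$ copies of a system with $n_x$ states and $m$ inputs,
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k)+Du_i(k).$$
Suppose that only $u=\sum_i\alpha_iu_i$ and $y=\sum_i\alpha_iy_i$ are recorded. Call the inputs *universal under aggregation* if the columns of $\begin{bmatrix}H_L(u)\\H_L(y)\end{bmatrix}$ span all input-output trajectories of length $L$, for every $\alpha\ne0$, every controllable system of these dimensions and all initial states.

**Corollary 1.** *Inputs of length $(m+1)(n_x+L)-1$ that are universal under aggregation exist if and only if $p\le P_m(n_x+L)$. Shorter ones never exist.*

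**Proof.** For $\alpha\ne0$, the pair $(u,y)$ is a trajectory whose initial state $\sum_i\alpha_ix_i(0)$ can be arbitrary. A single input has the spanning property for all controllable systems and all initial states exactly when it is PE of order $n_x+L$ (Willems et al., 2005; Shakouri et al., 2025, Theorem 4). So universality under aggregation is equivalent to WCPE of order $n_x+L$. ∎

## 6. Illustrative Examples

### 6.1 Three Signals of Order Four

Take
$$z_1=(1,0,0,0,-1,0,0),\quad z_2=(0,0,-1,0,0,0,1),\quad z_3=(0,1,0,0,0,1,0).$$
For weights $(a,b,c)$,
$$\det\begin{bmatrix}a&c&-b&0\\c&-b&0&-a\\-b&0&-a&c\\0&-a&c&b\end{bmatrix}=(a^2+b^2)^2+c^4.$$
These signals are WCPE of order $4$. By Theorem 1, no four scalar signals of length $7$ are.

### 6.2 The Cost of the Hankel Structure

The table compares the maximal dimensions for $L=2^vq$. The Hankel row holds for every odd $q$ when $v\le4$, and for sufficiently large odd $q$ otherwise.

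| $v$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Arbitrary | 1 | 2 | 4 | 8 | 9 | 10 | 12 | 16 | 17 | 18 | 20 |
| Symmetric | 1 | 2 | 3 | 5 | 9 | 10 | 11 | 13 | 17 | 18 | 19 |
| Hankel | 1 | 2 | 3 | 4 | 5 | 7 | 11 | 12 | 13 | 15 | 19 |

The pattern $v+1$ holds for every $L<32$, but it fails in general. For $v\equiv2\pmod4$ and large odd $q$, Hankel matrices do as well as all symmetric matrices, although they have only $2L-1$ parameters.

## 7. Conclusion

At the shortest signal length, the number of scalar signals whose nontrivial combinations are all exciting obeys a shifted Hurwitz–Radon law. The upper bound holds at every order. It is attained when $32\nmid L$ and, for each power of two, at all sufficiently large odd multiples. It remains open whether $q_0(v)=1$ for all $v$, and what $P_m(L)$ is in general when $1<m<2^v$, where $2^v$ is the largest power of two dividing $mL$.

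## Appendix

### A. Proof of Lemma 1

Let $\mathbb D$ be the closed upper half-plane together with $\infty$, identified with the unit disc by $\zeta=(x-\mathrm i)/(x+\mathrm i)$. Radial projection identifies $\mathbb S_p$ equivariantly with
$$\partial(\mathbb D\times B^p)=(\mathbb D\times S^{p-1})\cup(\partial\mathbb D\times B^p).$$
We regard $\mathbb S_2$ as the unit sphere of $\mathbb C^2$, with the involution negating the second coordinate.

1). The sphere $S^{p-1}$ is connected and $\det H_L(z_{-\alpha})=(-1)^L\det H_L(z_\alpha)$. So $L=2n$ is even.

Let $d_\alpha$ be the unique monic polynomial of degree $L$ with $\langle z_\alpha,x^kd_\alpha\rangle=0$ for $0\le k<L$. Let $b_\alpha$ be the polynomial part of $d_\alpha(x)\sum_kz_\alpha(k)x^{-k-1}$. Then $\deg b_\alpha<L$ and
$$\frac{b_\alpha(x)}{d_\alpha(x)}=\sum_kz_\alpha(k)x^{-k-1}+O(x^{-2L-1}).$$
The two polynomials are coprime, since a denominator of smaller degree would give a kernel vector of $H_L(z_\alpha)$. They are real and continuous in $\alpha$, with $d_{-\alpha}=d_\alpha$ and $b_{-\alpha}=-b_\alpha$. Hence
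$$F(x,\alpha)=\frac{(d_\alpha(x),b_\alpha(x))}{(x+\mathrm i)^{2n}}$$
is an equivariant map $\mathbb D\times S^{p-1}\to\mathbb C^2\setminus\{0\}$.

For $x\in\partial\mathbb D$ we have $F=\zeta^n(\operatorname{Re}u,\operatorname{Im}u)$, where
$$u(x,\alpha)=\frac{d_\alpha(x)+\mathrm ib_\alpha(x)}{(x^2+1)^n}\ne0,\qquad u(\infty,\alpha)=1,\qquad u(x,-\alpha)=\overline{u(x,\alpha)}.$$
The winding number of $u(\cdot,\alpha)$ is both constant and odd in $\alpha$, so it is zero. Thus $u=e^\theta$ for a unique continuous $\theta$ with $\theta(\infty,\alpha)=0$, and $\theta(x,-\alpha)=\overline{\theta(x,\alpha)}$.

Extend $F$ over $\partial\mathbb D\times B^p$ by
$$F(x,t\alpha)=\zeta^n\big(\operatorname{Re}e^{t\theta(x,\alpha)},\ \operatorname{Im}e^{t\theta(x,\alpha)}\big),\qquad0\le t\le1.$$
The extension is equivariant and nowhere zero, and it equals $(\zeta^n,0)$ on the fixed circle. So $F/\|F\|$ has fixed degree $n$.

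2). Let $F=(F_1,F_2)$ have fixed degree $n$. The set $\partial\mathbb D\times B^p$ deformation retracts equivariantly onto the fixed circle. By equivariant homotopy extension, we may assume that $F=(\zeta^n,0)$ on this set.

For $\alpha\in S^{p-1}$, the ratio $f_\alpha=F_2(\cdot,\alpha)/F_1(\cdot,\alpha)$ maps $\mathbb D/\partial\mathbb D$ to the Riemann sphere. It sends the base point to $0$, and $f_{-\alpha}=-f_\alpha$. Its degree is $\pm n$, since $F_1$ winds $n$ times along $\partial\mathbb D$. Identify $\mathbb D/\partial\mathbb D$ with the Riemann sphere so that the base point is $\infty$ and the degree is $n$.

Let $\mathrm{Map}_n$ be the space of continuous self-maps of the Riemann sphere of degree $n$ sending $\infty$ to $0$. Let $\mathrm{Rat}_n$ be its subspace of rational maps. By Segal (1979, Proposition 1.1), the inclusion induces isomorphisms on $\pi_i$ for $i<n$ and a surjection on $\pi_n$.

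Both spaces are invariant under $f\mapsto-f$, and $S^{p-1}$ is built from antipodal pairs of cells of dimension less than $n$. Inductively, deform the family into $\mathrm{Rat}_n$ on one cell of each pair, and use the negated deformation on the other. This gives an odd continuous family $f_\alpha\in\mathrm{Rat}_n$.

Expand $f_\alpha=\sum_{k\ge0}w_\alpha(k)x^{-k-1}$ at infinity. By Kronecker's theorem, the first $2n-1$ coefficients of a strictly proper rational function of degree $n$ form a nonsingular $n\times n$ Hankel matrix. These coefficients give the required exciting map. ∎

### B. Proof of Theorem 2

Let $S^{k\sigma}$ be the one-point compactification of $\mathbb R^k$ with the involution $-1$, so that $\mathbb S_p=S^1\wedge S^{p\sigma}$. Let $\Pi_k$ be the group of equivariant stable homotopy classes $S^{k\sigma}\to S^0$. Each class has a fixed degree in $\mathbb Z$ and, forgetting the involution, an *underlying class* in the stable stem $\pi_k^s$. An equivariant map $\mathbb S_{s+k}\to\mathbb S_s$ can be made base-point preserving by rotating $\zeta$, and it then determines an element of $\Pi_k$.

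We use the following published results.

**(F1)** (Landweber, 1969, Theorem 2.2; see also Guillou and Isaksen, 2019, Corollary 1.2.) For $k\ge1$, the fixed degrees on $\Pi_k$ are the multiples of $\beta(k)$, where
$$\beta(8j+i)/16^j=2,\,4,\,8,\,16,\,16,\,16,\,16,\,32\qquad\text{for }i=1,\dots,8.$$

**(F2)** (See Adams, 1984.) An element of $\Pi_0$ is determined by its fixed and underlying degrees. If the involution on a finite complex is free away from the base point, every equivariant stable map from it to $S^0$ factors through a stable map on the orbit space. By the equivariant Freudenthal theorem, every element of $\Pi_k$ is represented by a map $\mathbb S_{s+k}\to\mathbb S_s$ if $s\ge k\ge1$. The hypotheses of that theorem hold because $s+k+1\le2s+1$ and both fixed sets are circles.

**(F3)** (James, 1957.) For $i>3$, four times any element of $\pi_i(S^3)$ has odd order.

**(F4)** (Toda, 1962.)

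- For $i=7,9,10,11$, the group $\pi_i(S^3)$ is cyclic of order $2,3,15,2$, respectively.
- The James–Hopf invariant of the generator of $\pi_{11}(S^3)$ is $\nu_5^2$. It stabilizes to the generator $\nu^2$ of $\pi_6^s=\mathbb Z/2$.
- The triple Hopf composite $\eta^3\in\pi_{k+3}(S^k)$ is divisible by $2$ for $k=4$ and by $4$ for $k\ge5$.
- $\pi_7^s=\mathbb Z/240$.

We need two further lemmas.

**Lemma 4.** *If $F:\mathbb S_p\to\mathbb S_2$ is equivariant of fixed degree $n\ge1$, then there is an equivariant map $\mathbb S_p\to\mathbb S_4$ of fixed degree $\binom n2$. Its underlying class is the James–Hopf invariant of that of $F$.*

**Proof.** Put $X=S^{2\sigma}$ and let $J(X)$ be the reduced product of James (1955). The natural map $J(X)\to\Omega\Sigma X$ is equivariant and is a weak equivalence of underlying spaces.

The adjoint $S^{p\sigma}\to\Omega\Sigma X$ of $F$ sends the origin to a loop of degree $n$ in the fixed circle. Deform this loop to the image of the word consisting of $n$ copies of the origin of $X$. Apart from its two fixed points, $S^{p\sigma}$ consists of freely permuted pairs of cells. The adjoint therefore lifts to $J(X)$ up to equivariant homotopy, one pair of cells at a time.

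Compose the lift with the James–Hopf map
$$J(X)\to J(X\wedge X),\qquad x_1\cdots x_l\mapsto\prod_{i<j}x_i\wedge x_j,$$
and then with $J(X\wedge X)\to\Omega\Sigma S^{4\sigma}$. Both maps are equivariant, and the origin goes to a loop of degree $\binom n2$. Taking the adjoint proves the lemma. ∎

The next lemma is related to the known root invariant of $16$ (Mahowald and Ravenel, 1993; Guillou and Isaksen, 2019). We prove the form that we need.

**Lemma 5.** *Every element of $\Pi_6$ has zero underlying class. The underlying class of every element of $\Pi_7$ is divisible by $4$.*

**Proof.** Let $k\in\{6,7\}$. We first show that an element $y\in\Pi_k$ of fixed degree zero has zero underlying class.

The restriction of $y$ to $S^0$ has both degrees zero, so it vanishes by (F2). Thus $y$ factors through $S^{k\sigma}/S^0=\Sigma(S^{k-1}_+)$, and hence through $\Sigma(\mathbb{RP}^{k-1}_+)$. Stably, $\Sigma(Y_+)\simeq\Sigma Y\vee S^1$. The resulting component $S^k\to S^1$ is the radial coordinate, which factors through an interval and is null. The underlying class of $y$ therefore has the form $u\circ\Sigma c$, where $c:S^{k-1}\to\mathbb{RP}^{k-1}$ is the double covering and $u:\Sigma\mathbb{RP}^{k-1}\to S^0$ is a stable map.

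For $k=7$, the map $c$ attaches the top cell of the parallelizable manifold $\mathbb{RP}^7$. It is therefore stably null.

For $k=6$, both $u$ and $c$ vanish in reduced mod $2$ cohomology. So $u\circ\Sigma c$ has Adams filtration at least $2$. Its class in $\mathrm{Ext}^{2,8}=\mathbb F_2\{h_2^2\}$ is the Yoneda product (Moss, 1968), represented by
$$0\to\Sigma^8\mathbb F_2\to\Sigma^2\tilde H^*(\mathbb{RP}^6)\to\tilde H^*(\mathrm{Cone}\,u)\to\mathbb F_2\to0.$$
This class is evaluated on the relation $Sq^4Sq^4+Sq^6Sq^2+Sq^7Sq^1=0$. Let $\iota$ be the bottom class of the cone and let $\xi$ generate $H^1(\mathbb{RP}^6)$. For dimensional reasons, $Sq^1\iota=Sq^2\iota=0$, and $Sq^4\iota$ lifts to a multiple of $\Sigma^2\xi^2$. Since $Sq^4\xi^2=0$, the class vanishes. The only nonzero element $\nu^2$ of $\pi_6^s$ is detected by $h_2^2$, so $u\circ\Sigma c=0$.

Elements of $\Pi_k$ restricted from $\Pi_{k+1}$ also have zero underlying class. By subtraction, so does every element of $\Pi_k$ whose fixed degree is a multiple of $\beta(k+1)$. Since $\beta(6)=\beta(7)$, this covers all of $\Pi_6$. Since $\beta(8)=2\beta(7)$, it covers $2\Pi_7$. The underlying class of an element of $\Pi_7$ is therefore $0$ or $120$ in $\mathbb Z/240$. ∎

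We now prove Theorem 2.

*Step 1: elementary properties.* Since $\mathbb S_p$ is a suspension, based equivariant homotopy classes $\mathbb S_p\to\mathbb S_2$ form a group. The fixed degree and the underlying class in $\pi_{p+1}(S^3)$ are homomorphisms on it. Define $\delta(p)\ge0$ as the generator of the group of fixed degrees. The identity map gives $\delta(2)=1$.

The Hopf map $S^3\to\mathbb{CP}^1$ commutes with complex conjugation, so it is a map $\mathbb S_2\to\mathbb S_1$ of fixed degree $\pm2$. Smashing with $S^{(p-1)\sigma}$ gives $\bar\eta_p:\mathbb S_{p+1}\to\mathbb S_p$, of fixed degree $\pm2$ and underlying class $\eta$. Restriction, and composition with $\bar\eta_p$, show that
$$\delta(p)\mid\delta(p+1)\mid2\delta(p).\tag{3}$$
In particular, every $\delta(p)$ is a power of two.

An equivariant map on $\mathbb S_p$ with null underlying class extends over one hemisphere of $\mathbb S_{p+1}$, and over the other by symmetry. Applying this to an odd multiple of a map gives the following rule.

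**(E)** *If an equivariant map $\mathbb S_p\to\mathbb S_2$ has fixed degree $n$ and its underlying class has odd order, then $\delta(p+1)\mid n$.*

*Step 2: lower bounds.* Stabilization and (F1) give $\beta(p-2)\mid\delta(p)$ for $p\ge3$. This yields the tabulated lower bounds for $i=3,\dots,7$.

For $p=8j+8$, Lemma 4 and (F1) give
$$16^{j+1}=\beta(p-4)\ \Big|\ \binom{\delta(p)}2.$$
As $\delta(p)$ is even, it follows that $32\cdot16^j\mid\delta(p)$. By (3), the same holds for $i=9,10$.

*Step 3: $\delta(p+4)\mid8\delta(p)$ for $p\ge3$.* Let $F:\mathbb S_p\to\mathbb S_2$ have fixed degree $\delta(p)$ and underlying class $f$. The map $F\circ\bar\eta_p\circ\bar\eta_{p+1}\circ\bar\eta_{p+2}$ on $\mathbb S_{p+3}$ has fixed degree $\pm8\delta(p)$ and underlying class $f\circ\eta^3$.

For $p\ge4$, this class is divisible by $4$, so it has odd order by (F3). For $p=3$, it is divisible by $2$ in $\pi_7(S^3)=\mathbb Z/2$, so it is zero. Apply (E).

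*Step 4: $\delta(p+8)\mid16\delta(p)$ for $p\ge8$.* By (F1) and (F2), there is an equivariant map $G:\mathbb S_{p+7}\to\mathbb S_p$ of fixed degree $16$. Its underlying class lies in the stable group $\pi_{p+8}(S^{p+1})=\pi_7^s$, so it is divisible by $4$ by Lemma 5. With $F$ as in Step 3, the underlying class of $F\circ G$ is divisible by $4$ and hence has odd order. Apply (E).

*Step 5: $\delta(11)\mid32$.* By (3) and Step 3, we have $\delta(3)\mid2$, $\delta(7)\mid16$ and $\delta(8)\mid32$. The groups $\pi_9(S^3)$ and $\pi_{10}(S^3)$ have odd order, so two applications of (E) give $\delta(10)\mid32$.

Take $F:\mathbb S_{10}\to\mathbb S_2$ of fixed degree $32$. If its underlying class were nonzero, Lemma 4 and (F4) would give an equivariant map $\mathbb S_{10}\to\mathbb S_4$ with stable underlying class $\nu^2\neq0$. This contradicts Lemma 5. So the class is zero, and (E) gives $\delta(11)\mid32$.

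*Step 6: upper bounds.* From $\delta(3)\mid2$ and Steps 4 and 5, we get $\delta(8j+3)\mid2\cdot16^j$ for all $j\ge0$. The remaining cases follow:

- For $i=4,5$, use $\delta(p+1)\mid2\delta(p)$.
- For $i=6,7$, use $\delta(8j+6)\mid\delta(8j+7)\mid8\,\delta(8j+3)$.
- For $i=8,9,10$, use $\delta(8j+i)\mid\delta(8j+11)\mid32\cdot16^j$.

These bounds agree with those of Step 2. ∎

## References

Adams, J. F. (1962). Vector fields on spheres. *Annals of Mathematics* 75, 603–632.

Adams, J. F. (1984). Prerequisites (on equivariant stable homotopy) for Carlsson's lecture. In *Lecture Notes in Mathematics* 1051, 483–532. Springer.

Adams, J. F., P. D. Lax and R. S. Phillips (1965). On matrices whose real linear combinations are nonsingular. *Proceedings of the AMS* 16, 318–322. Correction: 17 (1966), 945–947.

Au-Yeung, Y.-H. (1971). On matrices whose nontrivial real linear combinations are nonsingular. *Proceedings of the AMS* 29, 17–22.

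Bredon, G. E. (1967). Equivariant stable stems. *Bulletin of the AMS* 73, 269–273.

Brockett, R. W. (1976). Some geometric questions in the theory of linear systems. *IEEE Transactions on Automatic Control* 21, 449–455.

Cao, A. and F. Wang (2025). Informativity conditions for multiple signals: Properties, experimental design, and applications (extended version). arXiv:2501.10030.

Causin, A. and G. P. Pirola (2007). A note on spaces of symmetric matrices. arXiv:math/0702270.

Guillou, B. J. and D. C. Isaksen (2019). The Bredon–Landweber region in $C_2$-equivariant stable homotopy groups. arXiv:1907.01539.

Howe, R. and S. T. Lee (1999). Degenerate principal series representations of $GL_n(\mathbb C)$ and $GL_n(\mathbb R)$. *Journal of Functional Analysis* 166, 244–309.

James, I. M. (1955). Reduced product spaces. *Annals of Mathematics* 62, 170–197.

James, I. M. (1957). On the suspension sequence. *Annals of Mathematics* 65, 74–107.

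Landweber, P. S. (1969). On equivariant maps between spheres with involutions. *Annals of Mathematics* 89, 125–137.

Mahowald, M. and D. C. Ravenel (1993). The root invariant in homotopy theory. *Topology* 32, 865–898.

Moss, R. M. F. (1968). On the composition pairing of Adams spectral sequences. *Proceedings of the London Mathematical Society* 18, 179–192.

Segal, G. (1979). The topology of spaces of rational functions. *Acta Mathematica* 143, 39–72.

Shakouri, A., H. J. van Waarde and M. K. Camlibel (2025). A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs. arXiv:2503.12489.

Toda, H. (1962). *Composition Methods in Homotopy Groups of Spheres*. Princeton University Press.

van Waarde, H. J., C. De Persis, M. K. Camlibel and P. Tesi (2020). Willems' fundamental lemma for state-space systems and its extension to multiple datasets. *IEEE Control Systems Letters* 4, 602–607.

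Willems, J. C., P. Rapisarda, I. Markovsky and B. L. M. De Moor (2005). A note on persistency of excitation. *Systems & Control Letters* 54, 325–329.
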